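# Optimal monotone combination of asymmetric influence measures for high dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The asymmetric influence measure of Barry et al. (2020) gives each observation one leave-one-out statistic per expectile level. We determine how much can be gained by combining the levels differently. We consider Gaussian regression with $p=n^{\gamma}$ predictors, $\gamma>1$. Their correlation matrix has bounded eigenvalues, and at most $p^\zeta$ of them, $\zeta<2/3$, are correlated with the response. In one observation, added noise multiplies the variance of $s=n^{\delta}$ predictors by a fixed factor. At the Bonferroni level, every sum or maximum with nonrandom levels, weights and cutoff has power tending to zero, even when $s=p$. In contrast, a rule built from minima over opposite extreme levels has power tending to one once $\delta$ exceeds an explicit $\delta^*<\gamma$. Below $\delta^*$, every rule that is monotone in the measures and has vanishing false positive rate has vanishing power. This lower bound is proved for independent predictors, and also for correlated predictors when $\gamma\ge3$. Levels at distance $1/n$ or $p^{-1/3}$ from 0 and 1 attain the boundary.

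**KEYWORDS** Asymmetric correlation; detection boundary; expectile; high dimensional regression; influence measure; lower bound

## 1. Introduction

Case deletion is the standard way to find observations that do not belong with the rest of a regression dataset. An estimator is computed with and without an observation, and a large change is taken as a warning. A user of such a diagnostic needs to know which contaminations it can detect, and whether a better variant would detect more.

In classical regression the estimator is the least squares coefficient (Cook 1977). In high dimension, Zhao et al. (2013) replaced it with the vector of marginal correlations, which gives the high dimensional influence measure (HIM). They proved that HIM detects a shift in one response that is large compared with $\sqrt{\log n}$. Zhao et al. (2019) added random group deletion to handle several influential observations. Their detection guarantee requires $y_k^2\|\mathbf x_k\|^2/p$ to exceed a chi-square quantile. At the Bonferroni level, an observation with a typical response is therefore covered only if the average square of its predictors is of order $\log n$ or more.

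Barry et al. (2020) centered the correlations at expectiles (Newey and Powell 1987) and obtained a measure $D_{\tau k}$ for each level $\tau\in(0,1)$. After comparing combinations by simulation, they recommended a sum over central levels, called asymHIM. They reported that the minimum over levels had low power and that extreme levels did harm. Barry et al. (2021) later used a minimum over central levels as a conservative step against swamping. To our knowledge, no optimal combination and no lower bound are known for this family of measures.

A separate literature studies the detection of sparse mixtures from raw data (Ingster 1997; Donoho and Jin 2004). Cai, Jeng, and Jin (2011) and Arias-Castro and Huang (2018) found the detection boundary for a sparse inflation of variance. We borrow two ideas from this work: comparing signal and noise at each tail probability, and the second moment bound for mixtures. Those results do not say what can be detected when an observation is seen only through its influence measures.

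In this paper, we find the best monotone combination of the measures $D_{\tau k}$ when the predictors of one observation are contaminated as in Model II of Barry et al. (2020). The data are Gaussian and satisfy the conditions of Section 2.3. Sums and maxima with nonrandom levels, weights and cutoff, calibrated at the Bonferroni level, cannot detect any fixed inflation of variance, even in all the predictors. Yet the two options that looked worst in simulation, the minimum and the extreme levels, work when used together: they detect the same inflation in a polynomially small fraction of the predictors. For independent predictors, or for $p\ge n^3$, we prove that no monotone combination improves the exponent.

The reason is as follows. At a high level $\tau$, deleting an observation noticeably moves the expectile of each predictor for which that observation lies in the upper tail. Hence $D_{\tau k}$ acts as a count of large entries. A clean observation with a large response also has a very large $D_{\tau k}$, which ruins sums and maxima. However, a response cannot lie in both tails at once, while noise in many predictors reaches both. The minimum over $\tau$ and $1-\tau$ separates the two cases.

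Section 2 gives the model, the rules and the theorems. Section 3 illustrates the boundary, and Section 4 concludes. The proofs are in the Supplementary material that follows.

## 2. Models and methods

**Notation**

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $x_+=\max(x,0)$. Clean observations $(y_i,\mathbf x_i^T)$, $1\le i\le n$, are independent and follow

$$y=\beta_0+\mathbf x^T\boldsymbol\beta_1+\epsilon,$$

where $\mathbf x\in\mathbb R^p$ is normal and $\epsilon\sim\mathcal N(0,1)$ is independent of $\mathbf x$. The measures below do not depend on the location or scale of any variable, so we take all variables to have mean 0 and variance 1. Let $\boldsymbol\Sigma=\mathrm{Cov}(\mathbf x)$, $\rho_j=\mathrm{Cov}(x_j,y)$ and $A=\{j:\rho_j\ne0\}$.

Fix the index $k$ of the observation under examination. Under $\mathbb P_0$ all observations are clean. Under $\mathbb P_1$, independent $\mathcal N(0,\sigma^2-1)$ noise is added to $x_{kj}$ for each $j$ in a set $S$ of size $s$, and $y_k$ is unchanged. The number $\sigma^2>1$ is fixed.

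### 2.1. Asymmetric influence measure

Let $\hat\mu_{\tau j}$ and $\hat\mu_{\tau y}$ be the sample $\tau$-expectiles of predictor $j$ and of the response. The asymmetric correlation and the influence measure of Barry et al. (2020, equation (4)) are

$$\hat\rho_{\tau j}=\frac{\sum_i(x_{ij}-\hat\mu_{\tau j})(y_i-\hat\mu_{\tau y})}{\{\sum_i(x_{ij}-\hat\mu_{\tau j})^2\sum_i(y_i-\hat\mu_{\tau y})^2\}^{1/2}},\qquad D_{\tau k}=\frac1p\sum_{j=1}^p\big(\hat\rho_{\tau j}-\hat\rho_{\tau j}^{(k)}\big)^2 .$$

In $\hat\rho^{(k)}_{\tau j}$, every quantity, including the expectiles, is recomputed without observation $k$. HIM is $D_{0.5,k}$, and asymHIM is a sum $\sum_l D_{\tau_l k}$.

### 2.2. Monotone rules and the two-tailed rule

Let $\mathcal O$ denote the other $n-1$ observations. A *rule* is a measurable function $\varphi(D,\mathcal O)\in\{0,1\}$, where $D$ is a nonnegative function on $(0,1)$. It flags observation $k$ if $\varphi(D_{\cdot k},\mathcal O)=1$. Its false and true positive rates are $\mathrm{FPR}=\mathbb P_0(\varphi=1)$ and $\mathrm{TPR}=\mathbb P_1(\varphi=1)$. The Bonferroni requirement is $\mathrm{FPR}\le\alpha/n$.

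A rule is called:

- *monotone* if increasing $D$ pointwise never removes a flag;
- *convex* if it is monotone and $\{D:\varphi(D,\mathcal O)=0\}$ is convex for each $\mathcal O$;
- *nonrandom* if it does not depend on $\mathcal O$.

Thresholding a single level, a sum with nonnegative weights, or a maximum gives a convex rule. Minima, medians and votes over levels give monotone rules. There is no limit on the number of levels. The levels, weights and cutoffs may depend on $\mathcal O$, on $n$, and on the true parameters.

We now define the rule that will prove optimal. Put

$$\omega_\tau=\max\{\min(\tau,1-\tau),\,1/n\},\qquad V_\tau=p+\sqrt p\,\omega_\tau^{-3/2}.$$

Keep the responses $y_i$, $i\ne k$, fixed and replace $y_k$ by their mean. Let $m_\tau$ be the expectation of $(\hat\rho_\tau-\hat\rho_\tau^{(k)})^2$ for this response and an artificial predictor with independent standard normal entries. Thus $m_\tau$ is a known function of $\mathcal O$. Set $Z_\tau=pn^2(D_{\tau k}-m_\tau)/V_\tau$. The *two-tailed rule* flags observation $k$ if

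$$\max_{\omega\in\Omega}\ \min(Z_\omega,Z_{1-\omega})>\exp\{(\log n)^{2/3}\},\qquad \Omega=\big\{n^{-1},\ \max(n^{-1},p^{-1/3})\big\}.\tag{1}$$

This rule is monotone and uses at most four levels. It does not involve $\sigma$, $s$, $\boldsymbol\Sigma$ or $\boldsymbol\beta_1$.

### 2.3. Asymptotic properties

We let $n\to\infty$ under the following conditions.

**H1.** $p=n^{\gamma+o(1)}$ for a fixed $\gamma>1$.

**H2.** The eigenvalues of $\boldsymbol\Sigma$ are at most a constant $\Lambda$.

**H3.** $|A|=O(p^\zeta)$ for a fixed $\zeta<2/3$.

For independent predictors, H3 is a sparsity condition on $\boldsymbol\beta_1$. It also holds when $\boldsymbol\Sigma$ has bounded bandwidth and $\boldsymbol\beta_1$ has $O(p^\zeta)$ nonzero entries.

The first result covers HIM and every version of asymHIM.

**Theorem 1.** *Assume H1–H2. Let $S$ be arbitrary, so that $s=p$ is allowed. If a convex rule satisfies $\limsup n\,\mathrm{FPR}\le\alpha<1$, then $\limsup\mathrm{TPR}\le2\sqrt\alpha$. If the rule is also nonrandom, then $\mathrm{TPR}\to0$.*

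In particular, no convex rule has both $n\,\mathrm{FPR}\to0$ and nonvanishing power. To describe what other rules can do, define

$$f(u)=\frac u{\sigma^2}+\max\Big\{\gamma-2u,\ \frac{\gamma-u}2\Big\},\qquad \delta^*=\min_{0\le u\le1}f(u).$$

The slope of $f$ is $1/\sigma^2-2$ before $u=\gamma/3$ and $1/\sigma^2-1/2$ after it. The minimum is therefore attained at $u=1$ or at $u=\min(1,\gamma/3)$, and

$$\delta^*=\begin{cases}\gamma(1+1/\sigma^2)/3,&\gamma\le3,\ \sigma^2\le2,\\ (\gamma-1)/2+1/\sigma^2,&\gamma\le3,\ \sigma^2\ge2,\\ \gamma-2+1/\sigma^2,&\gamma\ge3.\end{cases}\tag{2}$$

In all cases $0<\delta^*<\gamma$.

**Theorem 2.** *Assume H1–H3. The two-tailed rule (1) has $\mathrm{FPR}=O(n^{-2})$. If $s=n^{\delta+o(1)}$ with $\delta>\delta^*$, then its $\mathrm{TPR}\to1$.*

**Theorem 3.** *Assume H1–H3, and assume that $\boldsymbol\Sigma=\mathbf I$ or $\gamma\ge3$. Consider any monotone rule with $\mathrm{FPR}\to0$.*

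*(a) If $s=n^{\delta+o(1)}$ with $\delta<\delta^*$, then $\mathrm{TPR}\to0$.*

*(b) If $s=o\{p/(n\log n)^2\}$, then $\mathrm{TPR}\to0$ even when the entries $x_{kj}$, $j\in S$, are replaced by arbitrary values.*

Theorem 3 asks only that $\mathrm{FPR}\to0$, which is much weaker than the Bonferroni requirement. Since H2 includes independent predictors, $\delta^*$ is the minimax boundary for monotone rules under H1–H3 for every $\gamma>1$.

## 3. Illustration

Table 1 gives the critical number of contaminated predictors, computed from (2). For comparison, the last row gives the boundary for unrestricted tests in the corresponding independent mixture model (Cai, Jeng, and Jin 2011; Arias-Castro and Huang 2018).

**Table 1.** Critical value of $s$, up to factors $p^{o(1)}$.

| | $\sigma^2=1.5$ | $\sigma^2=2$ | $\sigma^2=4$ |
|---|---|---|---|
| Monotone rules, $p=n^{3/2}$ | $p^{5/9}$ | $p^{1/2}$ | $p^{1/3}$ |
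| Monotone rules, $p=n^2$ | $p^{5/9}$ | $p^{1/2}$ | $p^{3/8}$ |
| Monotone rules, $p=n^4$ | $p^{2/3}$ | $p^{5/8}$ | $p^{9/16}$ |
| Unrestricted tests | $p^{1/2}$ | $p^{1/2}$ | $p^{1/4}$ |

The neuroimaging data of Barry et al. (2020) have $p\approx n^2$. In that asymptotic regime, a correctly calibrated asymHIM misses a doubling of the variance of all $p$ predictors. The two-tailed rule finds a doubling in $p^{1/2+\varepsilon}$ of them, for any $\varepsilon>0$.

The unrestricted boundary is $\delta=\gamma\min(1/2,1/\sigma^2)$. It equals $\delta^*$ only when $\sigma^2=2$ and $\gamma\le3$. Everywhere else, judging an observation by the size of its influence measures costs a power of $n$.

## 4. Conclusion

For one contaminated observation in Gaussian regression, expectiles can give a polynomial gain over HIM, but sums and maxima cannot deliver it. Under H1–H3, four extreme levels combined through minima attain the minimax exponent among all monotone rules.

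These results are asymptotic, and the cutoff in (1) has not been tuned for small samples. They do not conflict with the simulations of Barry et al. (2020), where the added noise has variance at least 144, far above $\log n$. They concern the measure as defined in that paper, and not its variant based on quantiles and the median absolute deviation. Masking and swamping are not addressed. It also remains open whether Theorem 3 holds for each correlated design when $\gamma<3$.

## Supplementary material: proofs

### S1. Conventions

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\tau$. A subscript shows dependence on a further constant. The symbol $\asymp$ means equality up to such constants.

Changing the sign of all the data exchanges $\tau$ and $1-\tau$ and preserves $\mathbb P_0$ and $\mathbb P_1$. We therefore argue for $\tau\in[1/2,1)$, and obtain the lower levels by applying the same argument to the negated data. Put

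$$\omega=\omega_\tau,\qquad L=\sqrt{2\log(1/\omega)},\qquad \ell=K\sqrt{\log n}.$$

The constant $K\ge2$ is chosen so that $\mathbb P(|\mathcal N(0,\nu)|>\ell)\le n^{-6}/p$ for $\nu\in\{1,2,\sigma^2\}$. Then $1<L\le\ell-5$, so constants and powers of $L$ can be absorbed into $e^{CL}$. We write $x\lessapprox x'$ for $x\le e^{C\ell}x'$, and note that $e^{C\ell}=n^{o(1)}$. Considering $\omega\ge n^{-1/2}$ and $\omega<n^{-1/2}$ separately shows that

$$\log^2n\le n\omega e^L.\tag{3}$$

Write a predictor column as $(\mathbf w,t)$ and the response as $(\mathbf v,z)$, where $t$ and $z$ are the entries of observation $k$. Standard deviations use the sample size as divisor. Call $\mathbf w\in\mathbb R^{n-1}$ *regular* if both of the following hold:

- $\max_i|w_i|\le\ell$ and $|\bar w|+|\mathrm{sd}(\mathbf w)-1|\le n^{-1/3}$;
- for every integer $0\le b\le\ell$, both $\#\{w_i>b\}$ and $\#\{w_i<-b\}$ lie between $n\bar\Phi(b)/2-\log^2n$ and $2n\bar\Phi(b)+\log^2n$.

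Call $(\mathbf w,t)$ regular if also $|t|\le\ell$. By Bernstein's inequality and the choice of $K$, each column and the response fail to be regular with probability $O(n^{-5}/p)$.

### S2. Effect of one entry on an expectile

Let $\mu$ and $d$ be the $\tau$-expectile and the standard deviation of $\mathbf w$, and let $a=(\mu-\bar w)/d$. Primes denote the same quantities for $(\mathbf w,t)$. Define the upward jump

$$J=n(\mu'-\mu)_+ .$$

A subscript $y$ denotes the corresponding quantity for the response.

**Lemma 1.** *If $(\mathbf w,t)$ is regular, then the following hold.*

*(a) Both $\mu$ and $\mu'$ lie in $[\max(-1,L-C),\,CL]$. If $\max_i w_i\le\sqrt{2\log n}+1$, then $\mu\le L+4$.*

*(b) $a\asymp a'\asymp(2\tau-1)L$.*

*(c) $e^{-CL}(t-\mu)_+/\omega\le J\le(t-\mu)_+/\omega$. Moreover, $J\le C_M$ if $t\le M$.*

*(d) $|n(a'-a)-J/d'|\le CL(1+t^2)$, and $d'=1+o(1)$.*

*Proof.* Let $(\xi_i)$ be either $\mathbf w$ or $(\mathbf w,t)$. Its expectile is the zero of the strictly decreasing function

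$$\Psi(b)=\tau\sum_i(\xi_i-b)_+-(1-\tau)\sum_i(b-\xi_i)_+ .$$

(a) The expectile is at least the mean, which is at least $-1$. This proves the lower bound when $L$ is bounded. For $L$ above a large constant, take $b=\lfloor L\rfloor-4$. Then $\bar\Phi(b+1)\ge\phi(L-2)\ge c\omega e^{2L}$. By regularity and (3), at least $cn\omega e^{2L}$ entries exceed $b+1$. Hence

$$\Psi(b)\ge cn\omega e^{2L}-n\omega(b+2)>0,$$

and the expectile exceeds $L-5$.

For the upper bound, first suppose $n\omega\ge\log^3n$, so that $\omega=1-\tau$. Take $b=\lceil L\rceil+3$. Since $\bar\Phi(m)\le\omega e^{-(m-L)^2/2}$ for $m\ge L$, summing over integers $m$ gives

$$\sum_i(\xi_i-b)_+\le\ell+\sum_{b\le m\le\ell}\#\{w_i>m\}\le2n\omega\sum_{m\ge3}e^{-m^2/2}+O(\log^{5/2}n)\le n\omega .$$

On the other hand, $(1-\tau)\sum_i(b-\xi_i)_+\ge\omega(n-1)(b-1)>n\omega$. Thus $\Psi(b)<0$, and the expectile is at most $L+4$. If instead $n\omega<\log^3n$, then $L\ge\sqrt{2\log n}-1$. Both upper bounds then follow because an expectile is at most the largest entry.

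(b) At its zero $b$, the equation $\Psi(b)=0$ can be written as

$$b-\bar\xi=(2\tau-1)\cdot\mathrm{mean}_i|\xi_i-b|.$$

By (a), this mean is at most $CL$. A positive fraction of the entries lie below $-2$, so the mean is also at least $c(b+2)\ge cL$.

(c) Now take $(\xi_i)=(\mathbf w,t)$. Then

$$\Psi(\mu)=\tau(t-\mu)_+-(1-\tau)(\mu-t)_+,\qquad -\Psi'(b)=(1-\tau)n+(2\tau-1)\#\{\xi_i>b\}.$$

If $t\le\mu$, it follows that $J=0$ and

$$0\le n(\mu-\mu')\le\mu-t.\tag{4}$$

If $t>\mu$, then $\mu<\mu'<t$. On $(\mu,\mu')$, the slope $-\Psi'$ is at least $\max\{(1-\tau)n,\tau\}\ge\tau n\omega$. It is at most $n\omega+1+\#\{w_i>\mu\}$, which is at most $e^{CL}n\omega$ by (a), regularity and (3). This gives both bounds on $J$. Finally, if $t\le M$ and $J>0$, then $L\le M+C$ by (a), so $J\le(M+1)e^{L^2/2}\le C_M$.

(d) We have

$$n(a'-a)=\frac{n(\mu'-\mu)-(t-\bar w)}{d'}+n(\mu-\bar w)\Big(\frac1{d'}-\frac1d\Big),\qquad d'^2=\frac{n-1}n\Big\{d^2+\frac{(t-\bar w)^2}n\Big\}.$$

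The second identity gives $n|d'-d|\le C(1+t^2)$. Now use (a) and (4). ∎

**Lemma 2.** *Let $\mathbf w$ be standard normal and let $t\sim\mathcal N(0,\nu)$ be independent of it, with $\nu\in\{1,2,\sigma^2\}$. Let $\mathcal R$ be the event that $(\mathbf w,t)$ is regular. Then*

$$e^{-CL}\omega^{1/\nu-2}\le\mathbb E[J^2;\mathcal R]\le e^{CL}\omega^{1/\nu-2}.$$

*If $\nu=1$, then also $\mathbb E[(1+|t|)J;\mathcal R]\le C$.*

*Proof.* By Lemma 1, $J\le(t-L+C)_+/\omega$ on $\mathcal R$. Since $e^{-L^2/(2\nu)}=\omega^{1/\nu}$, the upper bound follows from the normal tail.

With probability tending to one, $\mathbf w$ is regular and $\max_i w_i\le\sqrt{2\log n}+1$, so $\mu\le L+4$. Independently, $t\in[L+9/2,L+5]$ with probability at least $e^{-CL}\omega^{1/\nu}$. On these two events $J\ge e^{-CL}/\omega$, which gives the lower bound.

Now let $\nu=1$. Almost everywhere, the $n$ partial derivatives of $\mu'$ are nonnegative and sum to one, because the expectile is monotone and translation equivariant. By exchangeability, $\mathbb E[\partial\mu'/\partial t]=1/n$. The function $J$ is Lipschitz in $t$, with $0\le\partial J/\partial t\le n\,\partial\mu'/\partial t$. Gaussian integration by parts in $t$ gives

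$$\mathbb E[tJ;\ \mathbf w\text{ regular}]=\mathbb E[\partial J/\partial t;\ \mathbf w\text{ regular}]\le1 .$$

For regular $\mathbf w$ and $t\le1$ we have $J\le C$. Hence $(1+|t|)J\le2tJ+C(1+|t|)$ for all $t$, and the last claim follows. ∎

### S3. Effect of one observation on an asymmetric correlation

Let $r$ and $r'$ be the Pearson correlations of the column with the response, without and with observation $k$. Put $R(a)=(1+a^2)^{-1/2}$ and $Q(a)=aR(a)$. The asymmetric covariance equals $dd_y(r+aa_y)$ and the asymmetric variance equals $d^2(1+a^2)$. Therefore

$$\hat\rho^{(k)}_\tau=rR(a)R(a_y)+Q(a)Q(a_y),\tag{5}$$

and the same formula with primes gives $\hat\rho_\tau$. It follows that $F=n(\hat\rho_\tau-\hat\rho_\tau^{(k)})$ equals $U+G$, where

$$\begin{aligned}U&=nr\{R(a')-R(a)\}R(a_y)+n\{Q(a')-Q(a)\}Q(a_y),\\ G&=n(r'-r)R(a')R(a_y')+nrR(a')\{R(a_y')-R(a_y)\}+Q(a')H,\end{aligned}$$

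and $H=n\{Q(a_y')-Q(a_y)\}$. Note that $|F|\le2n$ always, and that $U$ does not depend on $z$. The effect of the response is measured by

$$g=(1+|z|)L^{-2}+(2\tau-1)|H|,$$

which is the same for all columns.

**Lemma 3.** *If $(\mathbf w,t)$ and $(\mathbf v,z)$ are regular, then:*

*(a) $|F|\le C(\ell^3+J+J_y)$;*

*(b) $cL^{-3}J_y-C(1+z^2)\le g\le CL^{-2}(1+z^2+J_y)$.*

*If in addition $|r|\le\ell^{-5}$, then:*

*(c) $cL^{-3}J-C(1+t^2)\le|U|\le CL^{-2}(1+t^2+J)$;*

*(d) $|G|\le C(1+|t|)g$, and $|G|\ge cg$ whenever $|t|\ge1$, $|z|\ge1$ and $tzH\ge0$.*

*Proof.* Put $\tilde t=(t-\bar w)/d$ and $\tilde z=(z-\bar v)/d_y$. The updating formula for a correlation is

$$r'=\frac{r+\tilde t\tilde z/n}{\{(1+\tilde t^2/n)(1+\tilde z^2/n)\}^{1/2}}.$$

It gives

$$n(r'-r)=tz+O\{\ell^2(|r|+n^{-1/3})\}.\tag{6}$$

The right side of (5) is Lipschitz in $(r,a,a_y)$, so (a) follows from (6) and Lemma 1(d).

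By Lemma 1(b), on the interval between $a$ and $a'$, and on that between $a_y$ and $a_y'$,

$$R\asymp L^{-1},\qquad Q\asymp2\tau-1,\qquad dQ/da=R^3\asymp L^{-3},\qquad|dR/da|\le1.$$

Hence $|H|\asymp L^{-3}n|a_y'-a_y|$. If $|r|\le\ell^{-5}$, then $|U|\le CL^{-3}n|a'-a|$, and also $|U|\ge cL^{-3}n|a'-a|$ when $\tau\ge3/4$. Lemma 1(d) now gives the upper bounds in (b) and (c), and the lower bounds when $\tau\ge3/4$. When $\tau<3/4$, we have $J\le4(1+|t|)$ and $J_y\le4(1+|z|)$, so the lower bounds are trivial.

For (d), the middle term of $G$ is at most $\ell^{-5}n|a'_y-a_y|$ in absolute value. When $\tau\ge3/4$, this is at most $C\ell^{-2}|H|=o(g)$. When $\tau<3/4$, it is at most $C\ell^{-3}=o(g)$. Together with (6), this gives, uniformly,

$$G=tzR(a')R(a_y')+Q(a')H+o(g).$$

The upper bound follows. If $tzH\ge0$, the two main terms have the same sign, which gives the lower bound. ∎

### S4. Sums over the predictors

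We use Theorem 1(i) of Chen, Dafnis, and Paouris (2015) in the following form. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_p$ be centered jointly Gaussian vectors whose joint covariance matrix is at most $\Lambda$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable functions $h_j$,

$$\mathbb E\prod_j h_j(\boldsymbol\xi_j)\le\prod_j\{\mathbb E\,h_j(\boldsymbol\xi_j)^\Lambda\}^{1/\Lambda}.$$

By H2, this applies to the predictor columns under $\mathbb P_0$. It also applies under $\mathbb P_1$, because the added covariance is diagonal and $\Lambda\ge1$.

Applied to exponentials, the inequality shows that the Chernoff bound for a sum of functions of the columns is at most the bound for independent columns raised to the power $1/\Lambda$. Bernstein's inequality therefore gives the following. If $0\le h_j\le b$ and $m=\sum_j\mathbb Eh_j$, then with probability at least $1-2e^{-c\log^2n}$,

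$$\Big|\sum_jh_j-m\Big|\le\sqrt{bm}\,\log n+b\log^2n\le m/2+2b\log^2n.\tag{7}$$

A subscript $j$ now indicates the column. Let $A_0=\{j:|\rho_j|>\ell^{-6}\}$, a subset of $A$. Since $\|\boldsymbol\rho\|^2=\mathrm{Cov}(\boldsymbol\rho^T\mathbf x,y)\le\sqrt\Lambda\|\boldsymbol\rho\|$, we have $|A_0|\le\Lambda\ell^{12}$. We say that a set $I$ of columns has *variance $\nu$* if $\mathrm{Var}(t_j)=\nu$ for all $j\in I$.

**Lemma 4.** *Under $\mathbb P_0$ or $\mathbb P_1$, let $I$ be a nonrandom set of variance $\nu$. With probability $1-O(n^{-2})$, the following hold for all $\tau\in[1/2,1)$ simultaneously.*

*(a) The response and all columns are regular, and $|r_j|\le\ell^{-5}$ for $j\notin A_0$.*

*(b) $\sum_{j=1}^p(1+t_j^2)^2\le Cp$. At least $p/10$ columns have $t_j\ge1$, and at least $p/10$ have $t_j\le-1$.*

*(c) The jumps satisfy*

$$e^{-CL}|I|\omega^{1/\nu-2}-C\omega^{-2}\log^3n\le\sum_{I}J_j^2\le e^{CL}|I|\omega^{1/\nu-2}+C\omega^{-2}\log^3n.$$

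*(d) If $\nu=1$, then $\sum_I(1+|t_j|)J_j\le Cp$.*

*Proof.* Part (a) follows from a union bound, since $|r_j-\rho_j|\le n^{-1/4}$ except with probability $O(e^{-c\sqrt n})$. For (b), apply (7) to the summands multiplied by the indicator that the column is regular, and note that $\bar\Phi(1)>0.15$.

For a fixed $\tau$, parts (c) and (d) follow in the same way from Lemma 2 and the bound $J\le(\ell+1)/\omega$. In (d), the term $b\log^2n$ is $O(n\log^3n)=o(p)$.

It remains to make (c) and (d) uniform in $\tau$. Within the range of a regular vector, $|\partial\Psi/\partial\tau|\le2n\ell$ and $-\Psi'\ge1/2$. So $J$ is $8n^2\ell$-Lipschitz in $\tau$. On a grid of mesh $n^{-C}$ with $C$ large, each sum changes by at most one between neighboring points, and $\omega$ changes by a factor of at most two. A union bound over the grid completes the proof. ∎

In each proof below, $\mathcal E$ is the event that Lemma 4 holds, for the data and their negatives, for the few sets $I$ that are used.

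**Lemma 5.** *On $\mathcal E$, the following hold for all $\tau\in[1/2,1)$.*

*(a) Let $I$ have variance 1 and be disjoint from $A_0$. Then $|\sum_I(F_j^2-U_j^2)|\le Cpg^2$. If also $|I|\ge0.95p$ and $|z|$ exceeds a sufficiently large constant, then $\sum_I(F_j^2-U_j^2)\ge cpg^2$.*

*(b) Let $I$ have variance $\nu$, and suppose $J_y\le\ell$. Then $\sum_IF_j^2\lessapprox|I|\omega^{1/\nu-2}+\omega^{-2}$. If $I$ is disjoint from $A_0$, then also*

$$\sum_IF_j^2\ge e^{-C\ell}|I|\omega^{1/\nu-2}-e^{C\ell}(\omega^{-2}+|I|).$$

*Proof.* (a) We have $F_j^2-U_j^2=2U_jG_j+G_j^2$. By Lemma 3(c,d) and Lemma 4(b,d),

$$\sum_I|U_jG_j|\le CpL^{-2}g\le\frac{Cpg^2}{1+|z|},\qquad\sum_IG_j^2\le Cpg^2.$$

If $|I|\ge0.95p$, at least $p/20$ columns of $I$ have $|t_j|\ge1$ and $t_jzH\ge0$. So $\sum_IG_j^2\ge cpg^2$ when $|z|\ge1$, and this dominates the cross term when $|z|$ is large.

(b) The upper bound follows from Lemma 3(a) and Lemma 4(c). For the lower bound, Lemma 3(b) gives $g\le C\ell^2$. Then Lemma 3(c,d) gives $F_j^2\ge cL^{-6}J_j^2-C\ell^6$, and we apply Lemma 4(c). ∎

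We write $T_\tau=pn^2D_{\tau k}=\sum_jF_j^2$ and $V=V_\tau$. We have $V\ge\sqrt{p/n}\,\omega^{-2}$ and $V\ge p^{1/3}(\sqrt p\,\omega^{-3/2})^{2/3}=p^{2/3}/\omega$. Hence H1 and H3 give, uniformly in $\tau$,

$$\omega^{-2}+(|A|+\sqrt p)/\omega\le n^{-c}V.\tag{8}$$

Also, if $s=n^{\delta+o(1)}$ and $\omega=n^{-u}$, then uniformly in $u\in[0,1]$,

$$s\,\omega^{1/\sigma^2-2}=n^{\delta-f(u)+o(1)}V.\tag{9}$$

### S5. Proof of Theorem 1

Fix $M>0$ and put $\eta=1/(2\sigma^2)$.

*Step 1: an upper envelope for the contaminated observation.* Work under $\mathbb P_1$, on $\mathcal E\cap\{|z|\le M\}$. By Lemmas 1(c) and 3(b), $J_y$ and $g$ are at most $C_M$. Lemma 3 then gives $|F_j|\le C_M(1+t_j^2+J_j)$ outside $A_0$, and $|F_j|\le C_M(\ell^3+J_j)$ on $A_0$. Hence $T_\tau\le C_M(p+\sum_jJ_j^2)$.

Apply Lemma 4(c) to $S$ and to its complement. Since $p\omega^{1/\sigma^2}\ge p/n\ge\log^3n$, we obtain

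$$T_\tau\le\bar T_\tau:=C_M\,e^{CL}p\,\omega^{2\eta-2}\quad\text{for all }\tau\in(0,1).\tag{10}$$

The function $\bar T$ is nonrandom.

*Step 2: a clean observation with the largest response.* Work under $\mathbb P_0$, on $\mathcal E\cap\mathcal Z_+$, where $\mathcal Z_+=\{z\ge\max_iv_i+\ell^{-2}\}$. Lemma 1(a) at level $1-1/n$ gives $z\ge c\ell$.

Let $\tau\ge1/2$. We claim that $z-\mu_y\ge e^{-CL}z$. This is clear if $\mu_y\le z/2$. Otherwise $L\ge c\ell$ by Lemma 1(a), and then $z-\mu_y\ge\ell^{-2}\ge e^{-CL}z$.

By Lemma 1(c), Lemma 3(b) and the inequality $z\le L^2g$,

$$e^{-CL}z/\omega\le J_y\le CL^3(g+z^2)\le CL^5zg .$$

So $g\ge e^{-CL}/\omega$, and we also have $g\ge c\ell L^{-2}$. Apply Lemma 5(a) to the complement of $A_0$ to get

$$T_\tau\ge cp\,g^{\eta}g^{2-\eta}\ge e^{-CL}\ell^\eta p\,\omega^{\eta-2}.$$

Thus $T_\tau/\bar T_\tau\ge c_M\ell^\eta\exp(\eta L^2/2-CL)$, which tends to infinity uniformly in $L$. In particular, $T_\tau\ge2\bar T_\tau$ for all $\tau\ge1/2$. By symmetry, the same holds for all $\tau\le1/2$ on $\mathcal E\cap\mathcal Z_-$, where $\mathcal Z_-=\{z\le\min_iv_i-\ell^{-2}\}$.

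*Step 3: convexity.* Regard the rule as a function of $T$. Let $\mathcal F$ be the event, determined by $\mathcal O$, that it flags $\bar T$. This event has the same probability under $\mathbb P_0$ and $\mathbb P_1$. By (10) and monotonicity,

$$\mathrm{TPR}\le\mathbb P(\mathcal F)+2\bar\Phi(M)+o(1).\tag{11}$$

The average of $2\bar T\,1(\tau\ge1/2)$ and $2\bar T\,1(\tau\le1/2)$ is at least $\bar T$. So on $\mathcal F$, a convex rule flags at least one of these two functions. By Step 2, it then flags a clean observation on the corresponding event $\mathcal E\cap\mathcal Z_\pm$.

Put $W=n\bar\Phi(\max_i|v_i|)$. Uniformly in $x\le\ell$, we have $\bar\Phi(x+\ell^{-2})=(1-o(1))\bar\Phi(x)$. Since $z$ is independent of $\mathcal O$,

$$n\,\mathrm{FPR}\ge(1-o(1))\,\mathbb E[W;\mathcal F]-o(1).$$

A union bound gives $\mathbb P(W\le x)\le2x$, so

$$\mathbb E[W;\mathcal F]\ge\int_0^\infty(\mathbb P(\mathcal F)-2x)_+\,dx=\mathbb P(\mathcal F)^2/4.$$

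Hence $\limsup\mathbb P(\mathcal F)\le2\sqrt\alpha$.

If the rule is nonrandom, then $\mathcal F$ and the flagged side are deterministic. For any $n$ at which $\mathcal F$ holds,

$$n\,\mathrm{FPR}\ge(1-o(1))\,n\,\mathbb E\bar\Phi(\max_iv_i)-o(1)=1-o(1).$$

As $\alpha<1$, the event $\mathcal F$ fails for all large $n$. In both cases, let $M\to\infty$ in (11). ∎

### S6. Proof of Theorem 2

Fix $\omega\in\Omega$ and let $\tau=1-\omega$. Let $I$ be the set of uncontaminated columns outside $A$. These columns are jointly independent of the response.

Condition on a regular $\mathbf v$. For an independent standard normal column, let $\mathcal G$ be the event that it is regular and has $|r|\le\ell^{-5}$. This event has conditional probability $1-O(n^{-2})$. Put $\bar m=\mathbb E[U^2;\mathcal G\mid\mathbf v]$. By Lemmas 2 and 3(c), $\bar m\lessapprox1/\omega$, and $U^2\lessapprox\omega^{-2}$ on $\mathcal G$. By (7) and (8), with probability $1-O(n^{-2})$,

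$$\Big|\sum_IU_j^2-|I|\bar m\Big|\lessapprox\sqrt p\,\omega^{-3/2}+\omega^{-2}\lessapprox V .$$

In the definition of $m_\tau$, the $k$th response is $\bar v\le\mu_y$, so $J_y=0$ and $g\le C$. Lemmas 2 and 3 give $\mathbb E[|F^2-U^2|;\mathcal G\mid\mathbf v]\le C$. Outside $\mathcal G$ we use $F^2\le4n^2$. Thus $|n^2m_\tau-\bar m|\le C$.

For the actual data, $J_y=0$ implies $g\le C\ell^2$. Combining the above with Lemma 5(a), we find that, outside an event of probability $O(n^{-2})$,

$$J_y=0\quad\text{implies}\quad\Big|\sum_IF_j^2-|I|n^2m_\tau\Big|\lessapprox V.\tag{12}$$

*False positives.* Under $\mathbb P_0$, suppose $z\le\bar v$, so that $J_y=0$. By Lemma 5(b) and (8), $\sum_AF_j^2\lessapprox V$. With (12), this gives $Z_{1-\omega}\le e^{C\ell}$, which is below the cutoff in (1). If $z\ge\bar v$, the same holds for $Z_\omega$ by symmetry. Hence $\mathrm{FPR}=O(n^{-2})$.

*Power.* Choose $\omega\in\Omega$ with $\omega=n^{-u+o(1)}$, where $u>0$ minimizes $f$. Then $\mu_y\ge L-C\to\infty$, so $J_y=0$ with probability tending to one. We have $|S\setminus A_0|\ge s/2$ and $(p-|I|)n^2m_\tau\lessapprox(|A|+s)/\omega$. Apply (12), and apply Lemma 5(b) to $S\setminus A_0$. Using (8), we obtain

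$$T_\tau-pn^2m_\tau\ge e^{-C\ell}s\,\omega^{1/\sigma^2-2}-e^{C\ell}(V+s/\omega).$$

The quantity $s\omega^{1/\sigma^2-2}$ exceeds $V$ by a positive power of $n$, by (9). It also exceeds $s/\omega$ by a positive power of $n$, because $u>0$ and $\sigma^2>1$. So $Z_{1-\omega}\ge n^c$ with probability tending to one. By symmetry the same holds for $Z_\omega$, and $n^c$ exceeds the cutoff. ∎

### S7. Proof of Theorem 3

We construct a replacement for observation $k$ that the rule almost never flags, but whose influence is larger than that of the contaminated observation at every level. Stars denote quantities computed with the replacement and the same $\mathcal O$. Fix $M>0$, and let $M^*$ be a large constant depending on $M$.

*Step 1: construction.* Start from observation $k$ as it was before contamination, and keep its predictors outside $A$. Draw $z^*$ independently from $\mathcal N(0,1)$ conditioned on $[M^*,M^*+1]$. Then redraw the predictors in $A$ from their clean conditional law, given $z^*$ and the other predictors. A clean response is independent of the predictors outside $A$. So the result is distributed as a clean observation conditioned on an event of fixed probability $c_{M^*}>0$.

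If $\gamma\ge3$, stop here and put $B=\emptyset$. If $\gamma<3$, so that $\boldsymbol\Sigma=\mathbf I$, put each $j\notin A$ in a set $B$ independently with probability $\theta=1/(\ell\sqrt p)$. Replace the entries indexed by $B$ with independent $\mathcal N(0,2)$ variables. In this case $|B|\asymp\sqrt p/\ell$ with probability tending to one.

*Step 2: the replacement is rarely flagged.* The modification on $B$ changes the law of the observation by $o(1)$ in total variation. To see this, let $q$ be the $\mathcal N(0,2)$ density conditioned on $[-\ell,\ell]$. Drawing from $q$ instead changes the law by $o(1)$. Since $q^2/\phi$ is bounded, the likelihood ratio of $(1-\theta)\phi+\theta q$ to $\phi$ has second moment

$$1+\theta^2\Big(\int q^2/\phi-1\Big)\le1+\frac C{p\ell}.$$

The product over the independent coordinates has second moment at most $e^{C/\ell}\to1$, which proves the claim. Since the replacement is independent of $\mathcal O$,

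$$\mathbb P\{\varphi(D^*_{\cdot k},\mathcal O)=1\}\le\mathrm{FPR}/c_{M^*}+o(1)\to0.\tag{13}$$

*Step 3: the replacement has larger influence.* Given $B$, the new dataset has law $\mathbb P_1$ with $(B,2)$ in place of $(S,\sigma^2)$, conditioned on an event of probability $c_{M^*}$. Lemmas 4 and 5 therefore hold for both datasets with probability tending to one. Work on that event, and suppose $|z|\le M$. Then $J_y$ and $J_y^*$ are bounded, by Lemma 1(c).

Let $I$ be the complement of $A\cup S\cup B$, so that $|I|=(1-o(1))p$. For every $\tau\ge1/2$,

$$T^*_\tau-T_\tau\ge\sum_I(F_j^{*2}-F_j^2)+\sum_BF_j^{*2}-\sum_{A\cup S\cup B}F_j^2.\tag{14}$$

For $j\in I$ the column is the same in both datasets, so $U_j^*=U_j$. Also, $g\le C_ML^{-2}$ by Lemma 3(b), while $g^*\ge M^*L^{-2}$. By Lemma 5(a), for $M^*$ large enough,

$$\sum_I(F_j^{*2}-F_j^2)\ge cpg^{*2}-Cpg^2\ge pL^{-4}.\tag{15}$$

If $\gamma\ge3$, then $V\le n^{o(1)}p$, so (15) is already at least $n^{-o(1)}V$. If $\gamma<3$, Lemma 5(b) with $\nu=2$, together with (8), gives

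$$\sum_BF_j^{*2}\ge e^{-C\ell}\sqrt p\,\omega^{-3/2}-n^{-c}V.$$

In either case, the first two sums in (14) total at least $n^{-o(1)}V$, uniformly in $\tau$.

For the last sum, apply Lemma 5(b) to $S$ and to $(A\cup B)\setminus S$. This gives

$$\sum_{A\cup S\cup B}F_j^2\lessapprox s\,\omega^{1/\sigma^2-2}+(|A|+|B|)/\omega+\omega^{-2}.$$

In part (a), $\delta<\min f$, so (8) and (9) bound this by $n^{-c}V$, uniformly in $\tau$. In part (b), the columns in $S$ contribute at most $4n^2s=o(pL^{-4})$ whatever their entries, and this is absorbed by (15). Lemma 4 is then needed only for the data before contamination, and the remaining columns are bounded as in part (a).

Hence $T_\tau^*\ge T_\tau$ for all $\tau\ge1/2$. The argument used only the bounds on $|z|$ and $|z^*|$, so it applies to the negated data and covers $\tau\le1/2$ as well.

By monotonicity, on this event the replacement is flagged whenever the contaminated observation is. With (13), this gives $\mathrm{TPR}\le2\bar\Phi(M)+o(1)$. Let $M\to\infty$. ∎
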